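# Two-Player Zero-Sum Repeated Bayesian Games Between Finite Automata: A Phase Transition at Comparable Memory Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the value of a finite two-player zero-sum repeated Bayesian game, with independent private types and public actions, depends on the players' memories. The players randomize over deterministic automata with $m$ and $n$ states and play for $T$ stages. Let these three numbers tend to infinity, with one of them negligible compared with the other two. If that number is $T$, the value per stage tends to the Mertens–Zamir value. If it is $m$ or $n$, and the larger automaton is subexponential in the smaller, the value tends to the maxmin or the minmax of the infinitely repeated game, whichever favors the larger automaton. In long games, $O(\log(1/\varepsilon))$ extra bits of memory capture the gap between maxmin and minmax up to $\varepsilon$. With complete information, no subexponential advantage changes the long-run limit. When the limit value exceeds the maxmin by more than $\varepsilon$, the smallest $\varepsilon$-security strategy of the maximizer has $\Theta(T)$ states. Corresponding theorems hold with $1/\lambda$ in place of $T$ for discounted games, and with $\log T$ in place of $T$ for automata that use mixed actions and toss fair coins.

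## I. Introduction

A controller that faces an adversary for a long time has to act on a summary of the past. When both sides also hold private information, one wants to know how large this summary must be, and what is lost if the adversary keeps a larger one.

With unlimited memory, long zero-sum repeated Bayesian games are described by three numbers, all derived from the value $u$ of the one-stage game in which types are ignored. The infinitely repeated game has maxmin $\operatorname{Cav}\operatorname{Vex}u$ and minmax $\operatorname{Vex}\operatorname{Cav}u$ [2]. These may differ, because each player would like the other to use his information first. The values of finite and discounted games converge to the Mertens–Zamir value $v$, which lies between them [3], [4].

Security strategies can be described recursively through dual games [5], [6]. Li, Langbort and Shamma [1] compute security strategies by linear programming. To avoid storing exponentially many histories, they propose strategies that keep a belief, a regret vector and, for a finite horizon, the stage. Stochastic games are treated similarly in [7]. These statistics consist of a fixed number of real variables, which leaves open how many bits a player needs.

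The standard finite measure of memory is the number of states of an automaton. For complete information, Ben-Porath [8] proved that the long-run value between large automata approaches the value of the matrix game, provided that each size is subexponential in the other. A sufficiently large exponential advantage lets a player predict his opponent [9]. Finite horizons are studied in [10], and vector payoffs in [11], [12]. We know of no corresponding result for private types on both sides.

This paper makes three contributions. First, it shows that all three classical numbers are limits of the value $V_T(m,n)$ between automata with $m$ and $n$ states. Write $x\ll y$ for $x/y\to0$. As $m,n,T\to\infty$,

$$
V_T(m,n)\to
\begin{cases}
v & \text{if } T\ll\min(m,n),\\
\operatorname{Vex}\operatorname{Cav}u & \text{if } \log m\ll n\ll\min(m,T),\\
\operatorname{Cav}\operatorname{Vex}u & \text{if } \log n\ll m\ll\min(n,T).
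\end{cases}
$$

Thus every game whose maxmin and minmax differ has a transition at $m\asymp n$, which is absent under complete information. We also find the limit when one memory is negligible compared with the logarithms of the other memory and of the horizon.

Second, for $0<\varepsilon<v-\operatorname{Cav}\operatorname{Vex}u$, the least memory of an $\varepsilon$-security strategy of player 1 is determined up to a bounded number of bits. It is $\log_2T+O(1)$ bits for deterministic automata, $\log_2\log_2T+O(1)$ bits with mixed actions and fair coins, and $\log_2(1/\lambda)+O(1)$ bits for deterministic automata in the discounted game.

Third, an example shows that the condition $n\ll m$ cannot be replaced by a fixed ratio that works for all games. The limit at bounded ratios is not determined here.

The proofs use several known ideas: splitting and the exhaustion of the opponent's information [2], approachability [13] with periodic restarts [11], and random periodic play [8]. The main difficulty is that a player must be unpredictable while he waits, and the opponent can use his unpredictable behavior as a clock. A direct combination of the known ideas takes order $n\log n$ states. Our new ingredient is an automaton with $O(n)$ states that samples the long-run response of any $n$-state opponent.

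Section II treats $T$-stage games, including long-run averages, and Section III treats discounted games. Section IV works through an example, and Section V lists open questions.

## II. $T$-Stage Repeated Bayesian Games

The game is given by finite type sets $K,L$, finite action sets $A,B$, priors $p\in\Delta(K)$ and $q\in\Delta(L)$ of full support, and payoffs $M(k,l,a,b)\in[-1,1]$. The types $k\sim p$ and $l\sim q$ are drawn once, independently, and each player sees only his own. At every stage the players act simultaneously and then observe both actions, but not the payoff. Player 1 maximizes. For strategies $\sigma,\tau$, put
$$R_T(\sigma,\tau)=\mathbb E\sum_{t=1}^TM(k,l,a_t,b_t).$$
Let $V_T$ be the value of the game with payoff $R_T/T$. A strategy of player 1 is an *$\varepsilon$-security strategy* if it guarantees $V_T-\varepsilon$ against all strategies.

An *automaton* of player 1 has finitely many states, an initial state, an action for each state, and a next state for each state and each action of player 2. An *$m$-state strategy* assigns to each type a probability distribution over automata with at most $m$ states. Player 2 is treated alike.

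Restricting the players to $m$-state and $n$-state strategies gives a finite game. Its value for the payoff $R_T/T$ is denoted by $V_T(m,n)$. Play between two automata is eventually periodic, so the long-run average payoff also defines a value $V_\infty(m,n)$.

For beliefs $p',q'$, let $M(p',q')$ be the expected payoff matrix, identifying a type with its point mass. Define
$$u=\operatorname{val}M(\cdot,\cdot),\qquad u^-=\max_a\min_bM(\cdot,\cdot)_{ab},\qquad u^+=\min_b\max_aM(\cdot,\cdot)_{ab}.$$
The operator $\operatorname{Cav}$ takes the concave envelope in the first belief, and $\operatorname{Vex}$ takes the convex envelope in the second. Values written without arguments are evaluated at $(p,q)$.

We use the following theorem of [3]. The values $V_T$ as $T\to\infty$, and the discounted values as $\lambda\to0$, converge to the unique continuous solution $v$ of
$$v=\operatorname{Cav}\min(u,v)=\operatorname{Vex}\max(u,v).\tag{1}$$
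It satisfies $\operatorname{Cav}\operatorname{Vex}u\le v\le\operatorname{Vex}\operatorname{Cav}u$.

Given a convex combination $p=\sum_i\alpha_ip_i$, player 1 *performs the splitting* if type $k$ draws $i$ with probability $\alpha_ip_i^k/p^k$. Then $i$ has law $\alpha$, and $k$ has conditional law $p_i$.

In the lemmas, $0<\varepsilon\le1/2$. Constants $C_\varepsilon$ depend only on the game, the priors and $\varepsilon$. Every statement about player 1 has a mirror image for player 2, obtained by exchanging the players and negating the payoffs.

### A. What a small automaton secures

**Lemma 1.**

(a) *For every $n$, player 1 has a strategy with at most $C_\varepsilon\log(2n)$ states such that, for all $T$ and all $n$-state strategies of player 2,*
$$R_T\ge T(\operatorname{Cav}\operatorname{Vex}u-\varepsilon)-C_\varepsilon\log(2n).$$

(b) *Player 1 has a strategy with at most $C_\varepsilon$ states such that, for all $T$ and all strategies of player 2,*
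$$R_T\ge T(\operatorname{Cav}\operatorname{Vex}u^--\varepsilon)-C_\varepsilon.$$

*Proof.* Let $f=u$ in (a) and $f=u^-$ in (b). Player 1 performs a splitting with
$$\sum_i\alpha_i\operatorname{Vex}f(p_i,q)\ge\operatorname{Cav}\operatorname{Vex}f-\varepsilon,$$
and makes no further use of his type. Fix $i$. Since $q$ is interior, there is $\xi\in\mathbb R^L$ with $\xi\cdot q=\operatorname{Vex}f(p_i,q)$ and $\xi\cdot q'\le f(p_i,q')$ for all $q'$. In particular, $\xi^l\le1$.

We apply Blackwell's rule [13]. Given mixed actions $x_s$ and opposing actions $b_s$, let $d_t$ be the positive part of the vector
$$\Big(\sum_{s\le t}\big(\xi^l-M(p_i,l)_{x_sb_s}\big)\Big)_{l\in L}.$$
If $d_t\ne0$, put $q'=d_t/\|d_t\|_1$ and choose $x_{t+1}$ to guarantee $f(p_i,q')$ in $M(p_i,q')$. Otherwise choose any pure action. The next increment has nonpositive inner product with $d_t$, so $\|d_{t+1}\|_2^2\le\|d_t\|_2^2+O(1)$. Hence, for some $N\le C_\varepsilon$,
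$$\sum_{t\le N}M(p_i,l)_{x_tb_t}\ge N(\xi^l-\varepsilon)\quad\text{for all } l \text{ and all } b_1,\dots,b_N.\tag{2}$$
This rule is a tree with at most $N|B|^N$ nodes. In (b), all $x_t$ can be taken pure, and player 1 restarts the tree every $N$ stages.

In (a), he takes $Q$ copies of the tree and draws a pure action independently at each node, using the prescribed mixed action. He then runs through the copies cyclically.

Fix $l$ and an automaton of player 2. By (2) and the Azuma–Hoeffding inequality, a cycle that begins at a given opposing state pays less than $QN(\xi^l-2\varepsilon)$ with probability at most $e^{-\varepsilon^2QN/2}$. Choose $Q\le C_\varepsilon\log(2n)$ so that this is at most $\varepsilon/n$. With probability at least $1-\varepsilon$, no opposing state gives such a cycle. The expected total payoff is therefore at least $T(\xi^l-4\varepsilon)-2QN$.

In both cases, average over $l$ and $i$ and rescale $\varepsilon$. ∎

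### B. Security strategies based on a clock

A player who can count the stages needs only a bounded amount of further memory. We allow general stage weights for use in Section III.

**Lemma 2.** *There is $C_\varepsilon$ with the following property. Let $(\theta_t)$ be a probability distribution on the stages with $\max_t\theta_t\le1/C_\varepsilon$ and $\sum_{t>H}\theta_t\le\varepsilon$. Then player 1 has a strategy with at most $C_\varepsilon H$ states that guarantees*
$$\mathbb E\sum_t\theta_tM(k,l,a_t,b_t)\ge v-5\varepsilon$$
*against all strategies.*

*Proof.* Choose $N$ with $V_N\ge v-\varepsilon$ and $\sqrt{|K|/N}\le\varepsilon$. Let $\sigma$ be an optimal behavior strategy in the $N$-stage game, which we call the virtual game. A virtual history $h$ determines a posterior $p_h$ on $K$ and an average action $x_h=\sum_kp_h^k\sigma(k,h)$.

Divide the first $H$ stages into consecutive intervals $I_1,\dots,I_N$ of positive weight, with $\sum_j|\theta(I_j)-1/N|\le2\varepsilon$. During $I_j$, at virtual history $h$, player 1 plays independent draws from $x_h$. He records the opponent's action $\tilde b_j$ at a secret stage $t_j\in I_j$, drawn with probability proportional to $\theta_t$. At the end of the interval he appends $(\tilde a_j,\tilde b_j)$ to $h$, where $\tilde a_j\sim\sigma(k,h)$.

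All draws can be made before play begins. The automaton stores only the stage, $h$ and the recorded action, so $C_\varepsilon H$ states suffice.

Everything that player 2 sees through the end of $I_j$ can be simulated from $l$, the virtual history before stage $j$, and independent randomness. Thus the actions $\tilde b_j$ come from a legitimate strategy in the virtual game, and
$$\mathbb E\sum_jM(k,l,\tilde a_j,\tilde b_j)\ge NV_N.$$
Given $(h,l,\tilde b_j)$, the pair $(k,\tilde a_j)$ has law $p_h^k\sigma^a(k,h)$, while $(k,a_{t_j})$ has law $p_h^kx_h^a$. The $\ell^1$ distance between these laws is the expected $\ell^1$ length of the next step of the posterior. The posterior is a martingale, so its expected squared Euclidean steps sum to at most 1. By Cauchy–Schwarz,
$$\frac1N\sum_j\mathbb E\,M(k,l,a_{t_j},b_{t_j})\ge V_N-\sqrt{|K|/N}\ge v-2\varepsilon.\tag{3}$$
The unequal weights of the intervals cost at most $2\varepsilon$, and the stages after $H$ cost at most $\varepsilon$. ∎

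### C. Exhausting the opponent's information

To obtain $\operatorname{Vex}\operatorname{Cav}u$, player 1 rehearses his final behavior with a fictitious type until the response tells him almost nothing new. A rehearsal must end, yet it must show what the opponent would do if it went on forever. The next definition expresses this requirement.

A *test* is an automaton in which some transitions stop and report an element of $A\times B$. Let $G\in[-1,1]^{A\times B}$. A *$(w,\varepsilon,S,D)$-probe for $G$ against $n$ states* consists of a random automaton $F$ and a random test $\hat F$, each with at most $S$ states. Against every opposing automaton with at most $n$ states, started in any state, they must satisfy:

- **(P1)** The expected duration of $\hat F$ is at most $D$.
- **(P2)** The law $\nu$ of its report satisfies $\langle G,\nu\rangle\ge w-\varepsilon$.
- **(P3)** When $F$ plays, $\big\|\mathbb E\sum_{t\le T}\delta_{(a_t,b_t)}-T\nu\big\|_1\le\varepsilon T+D$ for all $T$.

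Here $\delta_{(a,b)}$ denotes a point mass.

**Lemma 3.** *Let $f$ be continuous. Suppose that every $M(p',q')$ has an $(f(p',q'),\varepsilon,S,D)$-probe against $n$ states. Then every $n$-state strategy $\tau$ admits a reply $\sigma$ with at most $\varepsilon^{-c}S$ states such that*
$$R_T(\sigma,\tau)\ge T(\operatorname{Vex}\operatorname{Cav}f-c\varepsilon)-\varepsilon^{-c}D\quad\text{for all }T.$$
*The constant $c$ depends only on $|L|$.*

*Proof.* Partition $\Delta(L)$ into $Z\le(1+\sqrt{|L|}/\varepsilon)^{|L|}$ convex cells of Euclidean diameter at most $\varepsilon$.

Consider an experiment against $\tau$ with $H=\lceil\varepsilon^{-2}\rceil$ phases, in which player 1 ignores $k$. Between phases he remembers only the phase number $j$ and a cell $z_j$, with $z_1$ fixed. Let $q_j$ be the law of $l$ given $z_j$. In phase $j$ he does the following.

1. He takes a convex combination $p=\sum_i\alpha_ip_i$, depending on $(j,z_j)$, with $\sum_i\alpha_if(p_i,q_j)=\operatorname{Cav}f(p,q_j)$.
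2. He draws $i_j\sim\alpha$ and runs a fresh copy of the test for $M(p_{i_j},q_j)$, which reports $\omega_j$.
3. He lets $z_{j+1}$ be the cell containing $q_j'$, the law of $l$ given $(z_j,i_j,\omega_j)$.

We have $q_j=\mathbb E[q_j'\mid z_j]$, $q_{j+1}=\mathbb E[q_j'\mid z_{j+1}]$ and $\|q_j'-q_{j+1}\|_2\le\varepsilon$. Therefore
$$\mathbb E\|q_j\|_2^2+\mathbb E\|q_j'-q_j\|_2^2=\mathbb E\|q_j'\|_2^2\le\mathbb E\|q_{j+1}\|_2^2+\varepsilon^2.$$
Summing over the phases, we find a deterministic $j\le H$ with $\mathbb E\|q_j'-q_j\|_2^2\le2\varepsilon^2$. For this $j$,
$$
\begin{aligned}
\mathbb E\,M(p_{i_j},l)_{\omega_j}&=\mathbb E\,M(p_{i_j},q_j')_{\omega_j}\\
&\ge\mathbb E\,M(p_{i_j},q_j)_{\omega_j}-\varepsilon\sqrt{2|L|}\\
&\ge\mathbb E\operatorname{Cav}f(p,q_j)-\varepsilon\big(1+\sqrt{2|L|}\big)\\
&\ge\operatorname{Vex}\operatorname{Cav}f-\varepsilon\big(1+\sqrt{2|L|}\big).
\end{aligned}\tag{4}
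$$
The last two steps use (P2) and $\mathbb Eq_j=q$.

The reply $\sigma$ follows the experiment for $j-1$ phases. It then performs the splitting of phase $j$ with the true type, and runs the corresponding $F$ forever. Make the draws in advance, independently for each pair of phase and cell. Each pair contributes one component with at most $S$ states, so $\sigma$ uses at most $HZS$ states.

The first $j-1$ phases are independent of $k$. Hence the play in those phases, the type $l$, the opposing automaton and $i_j$ have the same joint law as in the experiment. Given all of them, $k$ has law $p_{i_j}$ and is independent of the subsequent play.

By (P3), the first $T$ stages of $F$ pay at least $T(\mathbb E\,M(p_{i_j},l)_{\omega_j}-\varepsilon)-D$ in expectation. By (P1), shifting this window to the first $T$ stages of the game costs at most $2HD$. Now apply (4). ∎

### D. A probe of linear size and the limit values

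A random periodic word of length $O(\log n)$ cannot be exploited by an $n$-state opponent. However, it may take $n$ repetitions before play becomes periodic, and counting them takes order $n\log n$ states. To remove the logarithm, we use a long word only after shorter words have been exploited. Few opposing states permit this, so a coarse counter suffices while a long word is played.

Fix $G\in[-1,1]^{A\times B}$ with value $w$ and optimal mixed action $x$. Put $\eta=1/\lceil6/\varepsilon\rceil$, and let $G'$ be $G$ rounded down to multiples of $\eta$. Take $g=\lceil c_0\eta^{-3}\rceil$. For a sufficiently large absolute constant $c_0$,
$$g\ge20/\eta,\qquad\sum_{j\ge1}g^{8(j+1)}e^{-\eta^2g^j/2}\le\eta.\tag{5}$$
Indeed, with $y=g^j$, the $j$th term is at most $y^{16}e^{-y^{1/3}/2}\le1/y$. Let $J$ be the least positive integer with $g^{8(J+1)}>n$.

**Algorithm 4** (the automaton $F$).

1. Before play, draw words $W_j\in A^{g^j}$ for $1\le j\le J$, with independent letters of law $x$. Set $j=1$.
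2. Play $W_j$, adding up the payoffs under $G'$. Call this a *block of level $j$*. The block *fails* if the sum is below $(w-2\eta)g^j$.
3. If the block fails and $j<J$, increase $j$ by one. Otherwise set $j=1$. Return to step 2.

A state of level $j$ consists of a position and a running sum. There are at most $3g^{2j}/\eta\le g^{2j+1}$ such states.

**Lemma 5.** *Every $G\in[-1,1]^{A\times B}$ has a $(\operatorname{val}G,\varepsilon,S,S)$-probe against $n$ states with $S=O(\varepsilon^{-18}n)$. The implied constant is absolute.*

*Proof.* **Step 1: the test.** Let $\Lambda$ be the least power of $g$ that is at least $ng^5$. Then $g^{3J}\le\Lambda\le ng^6$. Put $\Lambda_r=\Lambda g^{-3r}$.

Order the *labels* $(r,s)$, where $1\le r\le J$ and $1\le s\le\Lambda_r$, lexicographically. The labels with first coordinate $r$ form *pass $r$*. A label $(r,s)$ is *allowed for level $j$* if $j\le r$ or if $g^{3j}$ divides $s$.

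The test $\hat F$ plays exactly as $F$ does. It gives each stage the next label that is allowed for the level of that stage, skipping the others. Before play, one label in each pass is marked, uniformly and independently. The test stops at the first stage that receives a marked label, and reports the action pair of that stage.

No label of pass $J$ is skipped, so the test stops within $\Lambda$ stages. Its states are the states of $F$ paired with allowed labels. Their number is at most
$$\sum_r\Lambda_r\Big(\sum_{j\le r}g^{2j+1}+\sum_{j>r}g^{1-j}\Big)\le\sum_r3\Lambda g^{1-r}\le6\Lambda.$$
Thus the size bound and (P1) hold with $S=6\Lambda$.

**Step 2: the play of $F$.** Fix the opposing automaton. Let $E_j$ be the set of its states from which a block of level $j$ fails. For a fixed starting state, each payoff under $G'$ has conditional mean at least $w-\eta$. The Azuma–Hoeffding inequality gives $\mathbb E|E_j|\le ne^{-\eta^2g^j/2}$. By (5) and Markov's inequality, with probability at least $1-\eta$,
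$$|E_j|\le ng^{-8(j+1)}\quad\text{for all }j\le J.\tag{6}$$
Fix words that satisfy (6). In particular, $E_J$ is empty.

The level and the opposing state at the start of a block determine all later play. Call the play before the first repetition of such a pair the *initial segment*. It consists of a transient followed by one period, of length $P$, say.

The initial segment has at most $n$ blocks of level 1. For $j\ge2$, each of its blocks of level $j$ follows a block of level $j-1$ that starts in $E_{j-1}$, and these starting states are distinct. Consequently,
$$\text{the initial segment has at most }ng^{-7j}\text{ stages of level }j\ge2,\tag{7}$$
and its length is at most $2ng$. If $\mu$ is the frequency of action pairs over a period, then
$$\Big\|\sum_{t\le T}\delta_{(a_t,b_t)}-T\mu\Big\|_1\le4ng\quad\text{for all }T.\tag{8}$$

Between two returns to level 1, the last block does not fail. The earlier blocks occupy at most a fraction $1/g$ of that time. Hence
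$$\langle G,\mu\rangle\ge w-2\eta-2/g\ge w-3\eta.\tag{9}$$

**Step 3: skipped labels.** Label the stages as if no label were marked. A stage of level $j$ skips no label of pass $r$ if $j\le r$, and fewer than $g^{3j}$ of them if $j>r$. By (7), the initial segment skips at most
$$\beta_r=2ng^{-4(r+1)}$$
labels of pass $r$. The same bound holds for any $P$ consecutive stages of the periodic part. Since $2ng+\beta_1<\Lambda_1$, the initial segment lies within pass 1.

Labels of pass $r$ are skipped only by stages of that pass or by the first later stage. These are at most $\Lambda_r+1$ consecutive stages, so they are covered by the initial segment and at most $\Lambda_r/P+1$ periods. The fraction $\kappa_r$ of skipped labels in pass $r$ therefore satisfies
$$\kappa_r\le\Big(\frac1P+\frac2{\Lambda_r}\Big)\beta_r.\tag{10}$$

**Step 4: the report.** The test reaches pass $r$ with probability $\pi_r=\prod_{r'<r}\kappa_{r'}$. It stops at any given stage of that pass with probability $\pi_r/\Lambda_r$. The law $\nu_W$ of its report, given the words, thus satisfies
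$$\|\nu_W-\mu\|_1\le\sum_r\frac{\pi_re_r}{\Lambda_r},\qquad e_r=\Big\|\sum_{t\text{ in pass }r}(\delta_{(a_t,b_t)}-\mu)\Big\|_1.$$
By (8), $e_1\le4ng$. Later passes lie in the periodic part, so $e_{r+1}\le2\min(P,\Lambda_{r+1})$. Together with (10), this gives
$$\pi_{r+1}e_{r+1}\le\kappa_re_{r+1}\le6\beta_r.$$
The unknown period $P$ has cancelled, and
$$\|\nu_W-\mu\|_1\le\frac{4ng^4}{\Lambda}+\frac{12n}{\Lambda}\sum_{r\ge1}g^{-(r+1)}\le\frac5g\le\eta.$$

Finally, average over the words, recalling that (6) fails with probability at most $\eta$. By (9), $\langle G,\nu\rangle\ge w-6\eta$, which is (P2). By (8), the norm in (P3) is at most $3\eta T+4ng$. ∎

An exponentially larger automaton can also predict the opponent, as in [8], [9].

**Lemma 6.** *Every $G\in[-1,1]^{A\times B}$ has a $(\min_b\max_aG_{ab},\varepsilon,C_\varepsilon^n,C_\varepsilon^n)$-probe against $n$ states.*

*Proof.* Fix a best reply to each column. If player 1 always plays these replies, the opponent's state evolves by a fixed map on at most $n$ points. His actions then consist of a word $b_1\dots b_n$ followed by repetitions of one of its suffixes. There are $n|B|^n$ such descriptions.

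Let $\eta=\varepsilon/3$. The automaton $F$ holds a list of $Q=\lceil n|B|^n/\eta\rceil$ independent uniform descriptions, using $n$ states for each. It plays best replies to the current description and moves to the next one after a wrong prediction.

Whatever happened earlier, a new description is correct with probability at least $1/(n|B|^n)$. Thus, with probability at least $1-\eta$, some description is never contradicted. In that event every sufficiently late stage pays at least $\min_b\max_aG_{ab}$.

The transient and the period of the play together have length at most $n^2Q$. Let $\hat F$ run $F$ with an exact counter and report at a uniform stage among the first $\lceil2n^2Q/\eta\rceil$. For each list, the law of the report is within $\eta$ of the limiting frequency in $\ell^1$. Properties (P1)–(P3) follow. ∎

**Theorem 7.** *There is $c$, depending only on $|L|$, with the following property for $0<\varepsilon\le1/2$. Every $n$-state strategy of player 2 admits a reply with at most $\varepsilon^{-c}n$ states such that*
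$$R_T\ge T(\operatorname{Vex}\operatorname{Cav}u-\varepsilon)-\varepsilon^{-c}n\quad\text{for all }T.$$
*Consequently, if $m\ge\varepsilon^{-c}n$ and $T\le\infty$, then*
$$V_T(m,n)\ge\operatorname{Vex}\operatorname{Cav}u-\varepsilon-\varepsilon^{-c}n/T.$$

*Proof.* Combine Lemmas 3 and 5 with $f=u$, and rescale $\varepsilon$. The second assertion follows from the minimax theorem for the finite game between automata. ∎

**Theorem 8.** *Fix the game and the priors, and let $m,n,T\to\infty$. The choice $T=\infty$ is allowed in (b)–(e).*

(a) *If $T\ll\min(m,n)$, then $V_T(m,n)\to v$.*

(b) *If $\log m\ll n\ll\min(m,T)$, then $V_T(m,n)\to\operatorname{Vex}\operatorname{Cav}u$.*

(c) *If $\log n\ll m\ll\min(n,T)$, then $V_T(m,n)\to\operatorname{Cav}\operatorname{Vex}u$.*

(d) *If $n\ll\log\min(m,T)$, then $V_T(m,n)\to\operatorname{Vex}\operatorname{Cav}u^+$.*

(e) *If $m\ll\log\min(n,T)$, then $V_T(m,n)\to\operatorname{Cav}\operatorname{Vex}u^-$.*

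*Proof.* For (a), apply Lemma 2 and its mirror image with uniform weights and $H=T$. In (b), the lower bound is Theorem 7, and the upper bound is the mirror image of Lemma 1(a). In (d), the lower bound follows from Lemmas 3 and 6 with $f=u^+$, and the upper bound is the mirror image of Lemma 1(b). Parts (c) and (e) are symmetric. ∎

**Corollary 9.** *Let $0<\varepsilon<v-\operatorname{Cav}\operatorname{Vex}u$. As $T\to\infty$, the least number of states of an $\varepsilon$-security strategy of player 1 is $\Theta(T)$.*

*Proof.* The upper bound follows from Lemma 2 and $V_T\to v$. For the lower bound, choose a small $\varepsilon'>0$ with $\varepsilon+3\varepsilon'\le v-\operatorname{Cav}\operatorname{Vex}u$. If an $m$-state strategy guarantees $V_T-\varepsilon$, the mirror image of Theorem 7 gives
$$V_T-\varepsilon\le\operatorname{Cav}\operatorname{Vex}u+\varepsilon'+C_{\varepsilon'}m/T.$$
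Hence $m\ge\varepsilon'T/C_{\varepsilon'}$ for large $T$. ∎

### E. Automata that toss coins

The transition at $m\asymp n$ survives when the players can randomize during play. A *randomized automaton* has an arbitrary mixed action at each state. Its next state is a function of the current state, the opponent's action and one fresh private fair coin.

For finite $T$, let $W_T(m,n)$ be the value when each type draws such an automaton. It exists because the sets of automata are compact and the payoff is continuous [14].

**Theorem 10.** *Let $m,n,T\to\infty$, with $T$ finite. Then*
$$
W_T(m,n)\to
\begin{cases}
v & \text{if } \log T\ll\min(m,n),\\
\operatorname{Vex}\operatorname{Cav}u & \text{if } n\ll\min(m,\log T),\\
\operatorname{Cav}\operatorname{Vex}u & \text{if } m\ll\min(n,\log T).
\end{cases}
$$
*In this model, the least number of states of an $\varepsilon$-security strategy of player 1 is $\Theta(\log T)$ if $0<\varepsilon<v-\operatorname{Cav}\operatorname{Vex}u$. It is bounded if $\varepsilon>v-\operatorname{Cav}\operatorname{Vex}u$.*

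*Proof.* We establish three bounds. The assertions follow from them and their mirror images as in Theorem 8 and Corollary 9.

**Bounded memory secures $\operatorname{Cav}\operatorname{Vex}u$.** The rule in (2), restarted every $N$ stages, is a randomized automaton. Thus Lemma 1(b) now holds with $u$ in place of $u^-$.

For the other two bounds we use a standard timer. It divides time into groups of $h$ stages and stops after the first group in which all coins show heads. It records the opponent's action at a position within the group that was drawn uniformly in advance. The timer has $O(h|B|)$ states and mean duration $d=h2^h$. The probability that its final record comes from stage $t$ is nonincreasing in $t$ and at most $2^{-h}$.

**For large $T$, $C_\varepsilon\log T$ states secure $v-\varepsilon$.** Fix a large $N_0$ and take the largest $h$ with $d\le T/N_0$. Then $N=\lfloor T/d\rfloor$ lies in $[N_0,4N_0]$. In the proof of Lemma 2, let each interval be an independent run of the timer, and let $t_j$ be the stage of its final record. The proof of (3) is unchanged.

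The recording position and the coins of a group are independent of the play through the end of that group. Summing over groups and positions shows that the expected total payoff in interval $j$ is $d\,\mathbb E\,M(k,l,a_{t_j},b_{t_j})$. The total length of the $N$ intervals differs from $T$ by at most $d(\sqrt N+1)$ in expectation. Player 1 therefore secures $V_N-O(N^{-1/2})$ per stage.

**Every $G$ has a $(\operatorname{val}G,\varepsilon,C_\varepsilon n,C_\varepsilon^n)$-probe.** Let $F$ always play one mixed action $x$ that guarantees $\operatorname{val}G-\varepsilon/2$ and gives every action probability at least $\varepsilon/(4|A|)$. The opponent's state is then a Markov chain $(X_t)$. Its transition matrix $\mathsf P$ has all nonzero entries at least $\zeta=\varepsilon/(8|A|)$. Let $\Pi$ be the Cesàro limit of its powers.

Choose one state in each recurrent class. The time $\vartheta$ to reach a chosen state has expectation at most $n\zeta^{-n}$ from every state. For $\|\phi\|_\infty\le1$, put
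$$\psi(s)=\mathbb E_s\sum_{0\le t<\vartheta}(\phi-\Pi\phi)(X_t).$$
Then $\phi-\Pi\phi=(I-\mathsf P)\psi$. At a chosen state this holds because $\phi-\Pi\phi$ has expected sum zero over a return cycle. Telescoping gives a distribution $\mu$ on $A\times B$, a product with first marginal $x$, such that
$$\Big\|\mathbb E\sum_{t\le T}\delta_{(a_t,b_t)}-T\mu\Big\|_1\le4n\zeta^{-n}\quad\text{for all }T.$$

The test plays $x$ and runs the timer. It reports the recorded action together with an action $a\sim x$ drawn in advance. Summation by parts gives $\|\nu-\mu\|_1\le2^{-h}4n\zeta^{-n}$, which is at most $\varepsilon/2$ for some $h\le C_\varepsilon n$. This proves (P1)–(P3).

The proof of Lemma 3 applies verbatim to randomized automata. Every $n$-state strategy thus admits a reply with $C_\varepsilon n$ states and $R_T\ge T(\operatorname{Vex}\operatorname{Cav}u-\varepsilon)-C_\varepsilon^n$. ∎

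The restriction on the coins matters. With arbitrarily small transition probabilities, a single state could serve as the timer.

## III. $\lambda$-Discounted Repeated Bayesian Games

Now let the payoff be
$$\gamma_\lambda=\mathbb E\sum_{t\ge1}\lambda(1-\lambda)^{t-1}M(k,l,a_t,b_t).$$
Write $V_\lambda$ for the unrestricted value. Write $V_\lambda(m,n)$ for the value between $m$-state and $n$-state strategies built from deterministic automata.

**Theorem 11.** *As $m,n\to\infty$ and $\lambda\to0$, all five parts of Theorem 8 hold for $V_\lambda(m,n)$, with $1/\lambda$ in place of $T$. If $0<\varepsilon<v-\operatorname{Cav}\operatorname{Vex}u$, the least number of states with which player 1 guarantees $V_\lambda-\varepsilon$ against all strategies is $\Theta(1/\lambda)$.*

*Proof.* We have $\gamma_\lambda=\sum_{T\ge1}\lambda^2(1-\lambda)^{T-1}R_T$. If one pair of strategies satisfies $R_T\ge Tw-D$ for all $T$, it therefore satisfies $\gamma_\lambda\ge w-\lambda D$.

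The strategies in Lemmas 1 and 3 and Theorem 7 do not depend on $T$, so their bounds carry over. Lemma 2 applies with $\theta_t=\lambda(1-\lambda)^{t-1}$ and $H=\lceil\lambda^{-1}\ln(1/\varepsilon)\rceil$. Since $V_\lambda\to v$, the proofs of Theorem 8 and Corollary 9 can be repeated. ∎

## IV. Case Study: A Two-Channel Jamming Game

We phrase a classical example (see [2]–[4]) as a stylized jamming problem. A sensor and a jammer have independent uniform types $k,l\in\{-1,1\}$. The sensor selects a channel $a\in\{1,2\}$. The jammer selects a polarity on each channel, $b=(b^1,b^2)\in\{-1,1\}^2$. The payoffs are
$$M(k,l,1,b)=b^1(k+l)/2,\qquad M(k,l,2,b)=b^2(k-l)/2.$$

Represent beliefs by the means $x=\mathbb Ek$ and $y=\mathbb El$, and put $s=|x|$ and $t=|y|$. Every expected matrix has a dominant column, so
$$u=u^-=u^+=-|s-t|/2.$$
This function is even in each variable. Hence $\operatorname{Cav}u(0,y)=0$ and $\operatorname{Vex}u(x,0)=-\max(s,1-s)/2$. At the uniform priors the minmax is $0$ and the maxmin is $-1/4$.

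The solution of (1) is
$$v(x,y)=\tfrac12\max_{\max(s,1/4)\le z\le1}\big(2t\sqrt z-z-t\big).$$
To check this, note that $v$ is continuous, concave in $x$ and convex in $y$. The two equations then follow from these observations.

- If $s\ge s_0=\max(t^2,1/4)$, then $v$ is the affine interpolation of $u$ between $t=0$ and $t=\sqrt s$, so $u\ge v$. For $|x|\le s_0$, $v$ is constant in $x$. This gives the first equation in (1).
- If $t\ge\max(\sqrt s,1/2)$, then $2u=s-t\le t^2-t=2v$. For smaller $t$, split $|y|$ between $0$ and $\sqrt s$ if $s\ge1/4$, and split $y$ between $\pm1/2$ otherwise. On these segments $v$ is affine, with $u\le v$ at the ends. This gives the second equation.

Thus $v(0,0)=-1/8$. Since $u=u^\pm$, Lemma 1(b) removes the subexponential conditions, and the limits are as follows.

| Number that is negligible compared with the other two | $m$ | $T$ | $n$ |
|---|---|---|---|
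| Limit of $V_T(m,n)$ | $-1/4$ | $-1/8$ | $0$ |

In long games, the sensor can secure any payoff below $-1/4$ with bounded memory. Every payoff strictly between $-1/4$ and $-1/8$ requires $\Theta(T)$ deterministic states.

A modification of this game shows that no fixed ratio of memories is decisive in all games. It also shows that equal memories need not give the Mertens–Zamir value.

**Theorem 12.** *For every $\rho\ge1$ and $\varepsilon>0$ there is a game, with payoffs in $[-5,5]$, such that $\operatorname{Vex}\operatorname{Cav}u\ge v\ge-1/8$, but $V_\infty(m,n)\le-1/4+\varepsilon$ for all large $n$ and all $m\le\rho n$.*

*Proof.* Give the jammer an additional independent type $j$, uniform on $\{1,\dots,r\}$. Each player attaches a tag from this set to his action. The payoff is $5$ if the jammer's tag differs from $j$. It is $-3$ if only the sensor's tag differs from $j$, and it is the old payoff otherwise.

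The sensor can play an old security strategy while copying the jammer's previous tag. After stage 1, each payoff of $-3$ then follows a payoff of $5$. The total payoff is at least the old total minus 4, so $v\ge-1/8$.

For the upper bound, let the jammer always use the tag $j$. Call a stage *counted* if it is the first stage or if the sensor's previous tag was $j$. The jammer runs an old automaton with $n'=\lfloor n/2\rfloor$ states on the counted stages, and plays a fixed action on the others. This takes at most $n$ states.

Suppose that $m_j$ states of the sensor's automaton carry the tag $j$. At a counted stage, that automaton is in its initial state or in one of at most $4m_j$ successors of these states. Its state at the next counted stage is determined by the present state and the jammer's present action. Hence, on the counted stages, it acts as an old automaton with at most $4m_j+1$ states. If no further stage is counted, the payoff is $-3$ forever, and the missing transition can be defined arbitrarily.

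The new long-run average is at most the average $\gamma\in[-1,1]$ of this old play. Indeed, every finite run of uncounted stages pays $-3$ except at its last stage, which pays at most $\gamma+2$. The counted stage just before the run pays $-3$, which is at least 2 below its old payoff.

Fix a small $\eta\le\varepsilon/3$. Since $\sum_jm_j\le m$, we have $m_j\le m/(r\eta)$ with probability at least $1-\eta$. Put $m'=\lfloor4m/(r\eta)\rfloor+1$. The jammer draws his automaton, independently of $j$, from an optimal strategy of the old game with sizes $(m',n')$. This gives
$$V_\infty(m,n)\le V_\infty^{\mathrm{old}}(m',n')+2\eta.$$
Choose $r$ so large that $n'\ge\eta^{-c}m'$ whenever $m\le\rho n$ and $n$ is large. The mirror image of Theorem 7 bounds the right side by $-1/4+3\eta$. ∎

## V. Conclusion and Future Work

With private types on both sides, memory determines which player can wait longer before using his information. In the subexponential range, when one of the two memories and the horizon is much smaller than the other two quantities, it selects the maxmin, the minmax or the Mertens–Zamir value. The same mechanism fixes the order of the memory of near-optimal strategies whenever the limit value exceeds the maxmin.

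For long-run averages, Theorem 8 leaves the windows $m\asymp n$, $\log m\asymp n$ and $\log n\asymp m$. We do not know whether $V_\infty(\lfloor\rho n\rfloor,n)$ converges for every game and every $\rho$. For finite horizons, the cases in which $T$ is comparable to the smaller memory also remain open, as do those in which one automaton is exponentially larger and the horizon is at most exponential. Games with imperfectly observed actions or changing types are further directions.
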